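# Momentum and minima selection: Nesterov ties capacity to the batch size, Polyak can memorize

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which interpolating minima of a neural network are linearly stable in mean square under mini-batch momentum, and what stability implies for generalization. We first prove an exact criterion for Polyak and Nesterov that holds for arbitrary data. For Nesterov with batch size $B$, learning rate $\eta$ and momentum factor $\beta$, it forces the effective dimension of the Hessian at scale $(1-\beta)/\eta$ below $2B+1$.

This makes the batch size a measure of capacity. For every piecewise smooth architecture with bounded parameters, as $\beta\to1$, Nesterov can stably fit at most $2B+1$ generic labels, and this threshold is sharp to within two examples. On structured labels, its stable minima recover the input gradient of the target at all but $2B+1$ training points. For ReLU networks of any depth and width, we prove distribution-free test-error bounds for balanced stable minima. We also show that every stable minimum can be pruned to width $9B$, with an error that vanishes as $\beta\to1$.

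SGD and Polyak admit no such guarantee, because a lookup table is essentially their most stable minimum. On $d$-dimensional XOR, stability guarantees generalization of balanced networks from polynomially many samples under Nesterov, but requires exponentially many under SGD and Polyak.

| | SGD and Polyak | Nesterov |
|---|---|---|
| Per-example quantity compared with $2B$ | $\lVert g_i\rVert^2/\gamma$ | $g_i^\top(H+\gamma I)^{-1}g_i$ |
| Values of $\eta/(B(1-\beta))$ at which the XOR teacher is stable | below $1$ | unbounded |
| Samples needed for all stable balanced minima to generalize, with that teacher stable | $e^{\Omega(d)}$ | $\mathrm{poly}(d)$ |

**Table 1.** Summary of Corollaries 2 and 8. Here $g_i$ is the model gradient at example $i$, $H$ is the Hessian, and $\gamma=(1-\beta)/\eta$.

## 1 Introduction

Wang et al. (2026) showed that the two classical forms of momentum respond differently to mini-batch noise. In Gaussian kernel regression with eigenvalues $\lambda_j\asymp j^{-q}$, the largest stable learning rate is of order $\min\{1,B(1-\beta)\}$ for Polyak and $\min\{1,B^q(1-\beta)\}$ for Nesterov. The same damping of noise gives Nesterov a better data-scaling exponent. They left open how these mechanisms act in neural networks.

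In a neural network the features are learned, so stability also restricts which features can be present at the end of training. One would like this restriction to explain generalization. For SGD it does so in special cases (Wu and Su, 2023). In general, however, even the flattest minimum can memorize its training set (Wen et al., 2023), and the stable minima of gradient descent suffer from the curse of dimensionality (Liang et al., 2025).

> **Question:** *Can momentum make memorizing networks unstable while keeping generalizing networks stable?*

We show that Nesterov momentum can, and that Polyak momentum in general cannot. The argument has three stages:
$$
\text{stability}\ \longrightarrow\ \text{small leverage scores}\ \longrightarrow\ \text{small capacity and test error}.
$$

**Our contributions.**

- **Risk stability for arbitrary data.** We give an exact variational criterion for both methods (Section 4). For Nesterov it implies
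$$\operatorname{tr}\big(H(H+\gamma I)^{-1}\big)<2B+1,\qquad \gamma=\frac{1-\beta}{\eta},$$
and a sufficient condition holds with the same leading constant.
- **Capacity of any architecture.** In the high-momentum limit, the threshold for stable memorization is $2B\pm1$ examples. Stable minima also learn derivatives of the target that were never observed (Section 5).
- **Generalization of ReLU networks.** We bound the test error of stable minima at every depth, uniformly over widths and input distributions. The bounds apply to the network itself when its layers are balanced, and to a pruned network otherwise (Section 6).
- **An exponential separation.** On XOR, every choice of SGD or Polyak hyperparameters that keeps the true network stable also keeps a lookup table stable. Nesterov separates the two (Section 7).

**Remark (Why look-ahead prevents memorization).** Wang et al. (2026) single out the per-sample effective learning rate $\eta_{\rm sample}=\eta/(B(1-\beta))$. Call example $i$ *memorized* if some unit direction in parameter space changes its prediction at rate at least one and leaves the other predictions unchanged to first order. Such an example has $g_i^\top(H+\gamma I)^{-1}g_i\ge(1/n+\gamma)^{-1}$. The inequality above therefore bounds the memorized fraction of the $n$ examples by
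$$\frac{3B}{n}+\frac{3}{\eta_{\rm sample}}.$$
Excluding memorization in this way needs $\eta_{\rm sample}\gg1$. Under SGD and Polyak, such a rate destabilizes the useful directions too. Under Nesterov, each direction contributes less than one to the effective dimension, so a network with few useful directions can remain stable.

## 2 Related work

**Stability of momentum.** Wang et al. (2026) and Morwani et al. (2026) analyze Gaussian features. Yarotsky and Velikanov (2024) show, under a spectral model of the noise, that one memory vector permits arbitrarily large effective learning rates. Andreyev et al. (2026) study momentum at the edge of stochastic stability. Sharma et al. (2026) express the stability of outer Nesterov momentum through the spectral radius of a lifted operator. Leverage-type fourth moments appear in sufficient conditions for accelerated SGD (Jain et al., 2018). Our results rest on a *necessary* condition that holds for all data. At $\beta=0$, our exact criterion corresponds to that of Mulayoff and Michaeli (2024).

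**Stability and generalization.** Minima selection by linear stability goes back to Wu et al. (2018). Wu and Su (2023) bound the Hessian trace at stable minima of SGD. They deduce generalization for bias-free two-layer ReLU networks with isotropic inputs. Qiao et al. (2024) treat univariate inputs, and Ma and Ying (2021) obtain rates that deteriorate with the input dimension. Wen et al. (2023) and Liang et al. (2025) prove the negative results mentioned above. Our lookup network and the XOR example are adapted from Wen et al. We know of no earlier stability-based guarantee with polynomial sample size for arbitrary input distributions or for deep ReLU networks.

**Compression and genericity.** Arora et al. (2018) and Suzuki et al. (2020) prove generalization bounds for networks that are compressible, the latter through the effective dimensions of the layers. We derive this property from the optimizer. We use known identities for determinantal sampling (Dereziński et al., 2020). Cooper (2021) applies Sard's theorem to sets of interpolating minima.

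## 3 Preliminaries

**Notation.** The symbol $\lesssim$ hides absolute constants. Throughout, $n\ge2$, $\eta>0$, $\beta\in[0,1)$, $\delta\in(0,1/2)$, and
$$
\gamma=\frac{1-\beta}{\eta},\qquad \eta_{\rm sample}=\frac1{B\gamma},\qquad b=2B+1 .
$$

### 3.1 Models and minima

We fit $(x_i,y_i)_{i\le n}$ with a model $f(x;\theta)$ under the loss $\frac1{2n}\sum_i(f(x_i;\theta)-y_i)^2$. The model is *piecewise smooth*: it is assembled from finitely many $C^\infty$ functions on $\mathbb R^d\times\mathbb R^p$, called pieces. A smooth network has one piece. A ReLU network has one for each activation pattern.

A **minimum** is a parameter $\theta$ such that, for every $i$, we have $f(x_i;\theta)=y_i$ and $f$ agrees with a single piece near $(x_i,\theta)$. For ReLU networks we require that no pre-activation vanishes on a training input. At a minimum, put
$$
g_i=\nabla_\theta f(x_i;\theta),\qquad H=\frac1n\sum_i g_ig_i^\top .
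$$
Then $H$ is the Hessian of the loss. Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. The **leverage scores** and the **effective dimension** are
$$
\ell_i=g_i^\top(H+\gamma I)^{-1}g_i\le n,\qquad 
\operatorname{df}(H)=\operatorname{tr}\big(H(H+\gamma I)^{-1}\big)=\frac1n\sum_i\ell_i .
$$

### 3.2 Optimization methods

Each mini-batch consists of $B$ independent uniform indices. Let $H_k$ be the average of $g_ig_i^\top$ over batch $k$. Linearized at a minimum, the error of either method satisfies
$$
e_{k+1}=e_k+\beta(e_k-e_{k-1})-\eta H_ku_k,\qquad
u_k=\begin{cases}e_k,&\text{Polyak},\\ e_k+\beta(e_k-e_{k-1}),&\text{Nesterov}.\end{cases}
\tag{1}
$$
SGD is the case $\beta=0$.

## 4 Risk stability for arbitrary data

**Definition (Stability).** A minimum is *stable* if $\mathbb E\langle e_k,He_k\rangle\to0$ in (1) for every initial pair $(e_{-1},e_0)$.

Assume $H\ne0$ and write $\mu_j=1-\eta\lambda_j$. For Polyak, set $\chi=2(1+\beta)$ and
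$$
\omega_{jm}=\frac{1-\beta}{1+\beta}\Big[(1+\beta)^2-(\mu_j+\beta)(\mu_m+\beta)\Big]+\frac{\beta(\mu_j-\mu_m)^2}{1-\beta^2}.
$$
For Nesterov, set $\chi=2(1+\beta)/(1+2\beta)$ and
$$
\omega_{jm}=\frac1{r_{jm}}-\mu_j\mu_m,\qquad 
r_{jm}=\beta^2+(1+\beta)^2\,\frac{(1-\beta\mu_j)(1-\beta\mu_m)}{1-\beta^2\mu_j\mu_m}.
$$

**Theorem 1 (Exact criterion).** *A minimum is stable if and only if $\eta\lambda_1<\chi$ and*
$$
\frac{\eta^2}{B}\Big[\frac1n\sum_i(g_i^\top Qg_i)^2-\operatorname{tr}(HQHQ)\Big]<\sum_{j,m}\omega_{jm}Q_{jm}^2
\tag{2}
$$
*for every nonzero symmetric $Q$ on the range of $H$, written in the eigenbasis of $H$.*

**Corollary 2 (Leverage governs Nesterov, gradient norms govern Polyak).** *For Nesterov,*
$$
\max_i\ell_i<2B(1-4\eta\lambda_1)\ \Longrightarrow\ \text{stable}\ \Longrightarrow\ \frac{\sum_i\ell_i^2}{\sum_i\ell_i}<2B+1 .
\tag{3}
$$
*In particular, every Nesterov-stable minimum satisfies*
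$$
\operatorname{df}(H)\le b,\qquad \frac1n\sum_i\ell_i^2\le b^2,\qquad \|g_i\|^2\le \frac{3\ell_i}{\eta}.
\tag{4}
$$
*For Polyak, with $\kappa=\operatorname{tr}(H^2)/(\operatorname{tr}H)^2$,*
$$
\eta_{\rm sample}\max_i\|g_i\|^2<2-\eta\lambda_1\ \Longrightarrow\ \text{stable}\ \Longrightarrow\ 
\operatorname{tr}H\,\Big[\eta_{\rm sample}(1-\kappa)+\frac{\eta\kappa}{1+\beta}\Big]<2 .
\tag{5}
$$

The proofs are in Appendix B. When $\operatorname{df}(H)\asymp\gamma^{-1/q}$, as for a power-law spectrum, (4) gives $\eta\lesssim B^q(1-\beta)$ up to constants depending on the spectrum. The upper limit found by Wang et al. (2026) thus holds for every feature distribution.

**Simple networks remain stable at every momentum.** The next result shows that stable minima exist at batch sizes independent of $n$ and $\beta$.

**Proposition 3.** *Let the data be i.i.d., and let $\theta^*$ be a minimum almost surely. Write $g(x)=\nabla_\theta f(x;\theta^*)$ and $\bar H=\mathbb E\,g(x)g(x)^\top$. Suppose that $g(x)^\top\bar H^{+}g(x)\le\Lambda$ and $\eta\|g(x)\|^2\le1/8$ almost surely. If $B>2\Lambda$ and $n\ge8\Lambda\log(\Lambda/\delta)$, then with probability at least $1-\delta$, the minimum $\theta^*$ is Nesterov-stable for all $\beta\in[0,1)$.*

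Every fixed network with bounded inputs has a finite $\Lambda$.

## 5 Capacity in the high-momentum limit

**Theorem 4 (The capacity is twice the batch size).** *Consider Nesterov, any piecewise smooth model, and any bounded set $\Theta\subset\mathbb R^p$.*

**(a)** *If $n<2B$ and $\eta$ is small enough, every minimum in $\Theta$ is stable for every $\beta\in[0,1)$.*

**(b)** *Let $n>2B+1$ and fix any inputs. For Lebesgue-almost every label vector there is $\gamma_0>0$ such that no minimum in $\Theta$ is stable when $\gamma<\gamma_0$.*

**(c)** *Let the inputs be i.i.d. with a density on a smooth submanifold $\mathcal X\subset\mathbb R^d$, and let $y_i=f^*(x_i)$ with $f^*\in C^\infty(\mathcal X)$. Almost surely, for every $\epsilon>0$ there is $\gamma_0>0$ with the following property. When $\gamma<\gamma_0$, every stable minimum $\theta\in\Theta$ satisfies*
$$
\|\nabla_xf(x_i;\theta)-\nabla f^*(x_i)\|\le\epsilon
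$$
*for all but at most $2B+1$ indices $i$. Gradients are taken along $\mathcal X$.*

The proof is in Appendix C. The thresholds do not involve the number of parameters.

Part (c) says that a stable network learns information absent from the loss, which contains only values of $f^*$. For example, if $f^*$ on $\mathbb R^d$ depends on a few linear features, then all but $2B+1$ of the network's input gradients lie within $\epsilon$ of their span. ReLU targets are covered by taking $\mathcal X$ to be the union of their open linear regions.

The threshold $\gamma_0$ is not explicit. The next section gives explicit bounds for ReLU networks.

## 6 Generalization of stable ReLU networks

Consider networks of depth $L\ge2$ and arbitrary widths:
$$
h_0=x,\qquad h_l=\max(W_lh_{l-1},0)\quad(1\le l<L),\qquad f=a^\top h_{L-1}.
$$
Write $W_L=a^\top$. A constant input coordinate supplies first-layer biases, and later layers have none.

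**Assumption.** The examples are i.i.d., with $x\in\mathbb R^d$ and $\|x\|=1$. If $L\ge3$, then also $|y|\ge1$.

The label condition includes binary classification. It is imposed because a deep ReLU network can output zero with $g_i=0$, and stability cannot see such an example. We measure test error by
$$\mathcal E(f)=\mathbb E\min\{1,|f(x)-y|\},$$
which bounds the classification error when $y=\pm1$.

Stability also cannot see a neuron that is inactive on all training inputs. A guarantee for the unmodified network therefore needs a condition that rules out such weights.

**Definition (Balanced network).** A network is *$\rho$-balanced* if $\|W_l\|_F\le\rho\|a\|$ for all $l<L$, and each neuron $j$ of the last hidden layer is active on some training input and has incoming weights of norm at most $\rho|a_j|$.

The norm conditions hold with $\rho=1$ along gradient flow whenever each neuron starts with equal incoming and outgoing norms (Du et al., 2018). They place no bound on the size of the weights.

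**Theorem 5 (Stable minima generalize).** *Fix $\eta,\beta,B,\rho$. With probability at least $1-\delta$, every $\rho$-balanced Nesterov-stable minimum, of any width, satisfies the following.*

**(a)** *If $L=2$, then*
$$
\mathcal E(f)\lesssim\frac{\rho B^2}{\eta\sqrt n}+\frac{\rho\, d\log(n/\delta)}{\eta_{\rm sample}}+\sqrt{\frac{\log(1/\delta)}n}.
$$

**(b)** *If $L\ge2$, $n\ge B$ and $1-\beta\le(B/n)^{L/2}$, then $\|a\|^2\le(54B^2/\eta)^{L-1}$ and*
$$
\mathcal E(f)\lesssim\rho^{L-1}\Big(\frac{54B^2}{\eta}\Big)^{L(L-1)/2}\sqrt{\frac Ln}+\sqrt{\frac{\log(1/\delta)}n}.
$$

Part (b) is independent of the input dimension. For two layers, its hypothesis says that the momentum window $1/(1-\beta)$ covers one epoch.

The next theorem drops balancedness and gives a sample size polynomial in the depth. In exchange, it applies to a pruned network.

**Theorem 6 (The batch size caps the width).** *Fix $M\ge1$ and let $\epsilon=(9B)^{L-1}M^{L+1}\sqrt{n\gamma}$. Take any Nesterov-stable minimum with $\max_l\|W_l\|_F\le M$. One can keep at most $9B$ neurons in each hidden layer and refit their outgoing weights so that the resulting network $\tilde f$ satisfies*
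$$\max_i|\tilde f(x_i)-y_i|\le\epsilon .$$
*With probability at least $1-\delta$, all such networks satisfy*
$$
\mathbb P\big(|\tilde f(x)-y|>\epsilon\big)\lesssim\frac{LB(d+LB)\log(LBd)\log n+\log(1/\delta)}{n}.
$$

The weight bound $M$ enters only through $\epsilon$, which tends to zero as $\beta\to1$. Larger weights therefore call for more momentum, but not for more data. Both theorems are proved in Appendix D.

## 7 Memorization under SGD and Polyak

Let $x=(z,1)/\sqrt2$ with $\|z\|=1$, and let $y_i=\pm1$. Suppose that $\langle z_i,z_j\rangle<1/2$ for $i\ne j$. The **lookup network** has width $n$ and the following weights:

- row $i$ of $W_1$ is $\sqrt2\,(2z_i,-1)$;
- each of $W_2,\dots,W_{L-1}$ has diagonal entries $1$ and off-diagonal entries $-1/n$;
- $a_i=y_i$.

It outputs zero whenever $\max_i\langle z,z_i\rangle\le1/2$.

**Theorem 7 (The lookup network is essentially the most stable minimum).** *The lookup network is a $4$-balanced minimum. Suppose some minimum of depth $L$, with Hessian $H$, is Polyak-stable at $(\eta,\beta,B)$.*

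**(a)** *If $\beta=0$ or $\operatorname{tr}H-\lambda_1\ge L$, the lookup network is stable at $(\eta,\beta,B)$.*

**(b)** *In every case, it is stable at all positive learning rates up to $(1-\lambda_1/\operatorname{tr}H)\,\eta$, with the same $\beta$ and $B$.*

We now compare the methods on one task. Let $\xi$ be uniform on $\{\pm1\}^d$, with $z=\xi/\sqrt d$ and $y=\xi_1\xi_2$. The **teacher** is the two-layer network
$$
\sum_{c\in\{\pm1\}^2}c_1c_2\max(c_1\xi_1+c_2\xi_2-1,\,0),
$$
with each neuron scaled to have equal incoming and outgoing norms.

**Corollary 8 (Exponential separation).** *Let $d^2\le n\le e^{d/20}$. The following statements hold with probability $1-o(1)$ as $d\to\infty$.*

**(a)** *Under Nesterov with $B=8d$, $\eta=1/(40\sqrt d)$ and any prescribed $\beta$, the teacher is stable. Every stable $4$-balanced two-layer minimum satisfies*
$$\mathcal E(f)\lesssim d^{5/2}\big(n^{-1/2}+(1-\beta)\log n\big).$$

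**(b)** *Under SGD and Polyak, every $(\eta,\beta,B)$ that makes the teacher stable also makes stable a $4$-balanced two-layer minimum with $\mathcal E(f)=1-o(1)$.*

The proofs are in Appendix E.

## 8 Conclusion and discussion

The damping that improves Nesterov's noise floor in kernel regression acts as a capacity constraint in neural networks. Under SGD and Polyak, stability limits how large the model gradients are. Under Nesterov, it limits how many directions they span. Only the second constraint distinguishes a lookup table from a network that has learned the target.

Several questions remain.

- **From stability to trajectories.** Our results concern linear mean-square stability, with squared loss and sampling with replacement. We do not prove that training reaches a stable minimum. Almost-sure stability is a weaker requirement (Chemnitz and Engel, 2025), and we do not know whether it also bounds the effective dimension by $O(B)$.
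- **Sharper sample sizes.** Theorem 4 has a threshold linear in $B$, whereas Theorems 5 and 6 involve higher powers. It is open whether $\tilde O(B)$ samples suffice for deep networks when $1-\beta$ is only polynomially small.

## References

- Andreyev, Ananthkumar, Walden, Poggio and Beneventano (2026). Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108.
- Arora, Ge, Neyshabur and Zhang (2018). Stronger generalization bounds for deep nets via a compression approach. ICML.
- Bartlett, Harvey, Liaw and Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR.
- Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics.
- Chemnitz and Engel (2025). Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. JMLR.
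- Cooper (2021). Global minima of overparameterized neural networks. SIAM J. Math. Data Sci.
- Dereziński, Khanna and Mahoney (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. NeurIPS.
- Du, Hu and Lee (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS.
- Golowich, Rakhlin and Shamir (2018). Size-independent sample complexity of neural networks. COLT.
- Jain, Kakade, Kidambi, Netrapalli and Sidford (2018). Accelerating stochastic gradient descent for least squares regression. COLT.
- Liang, Qiao, Wang and Parhi (2025). Stable minima of ReLU neural networks suffer from the curse of dimensionality: the neural shattering phenomenon. NeurIPS.
- Ma and Ying (2021). On linear stability of SGD and input-smoothness of neural networks. NeurIPS.
- Morwani, Meterez, Nair and Kakade (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
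- Mulayoff and Michaeli (2024). Exact mean square linear stability analysis for SGD. COLT.
- Qiao, Zhang, Singh, Soudry and Wang (2024). Stable minima cannot overfit in univariate ReLU networks: generalization by large step sizes. NeurIPS.
- Sharma, Gomezjurado Gonzalez, Talluri, Chandar and Naganuma (2026). Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.
- Suzuki et al. (2020). Spectral pruning: compressing deep neural networks via spectral analysis and its generalization error. IJCAI.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Wang, Huang, Li, Wang and Wu (2026). Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.
- Wen, Li and Ma (2023). Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. NeurIPS.
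- Wu, Ma and E (2018). How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. NeurIPS.
- Wu and Su (2023). The implicit regularization of dynamical stability in stochastic gradient descent. ICML.
- Yarotsky and Velikanov (2024). SGD with memory: fundamental properties and stochastic acceleration. arXiv:2410.04228.

# Appendix

## A Technical preliminaries

### A.1 Determinantal sampling

Let $v_1,\dots,v_N$ be vectors and put $A=\sum_jv_jv_j^\top$. For $T\subset[N]$, let $V(T)$ be the Gram determinant of $(v_t)_{t\in T}$, with $V(\emptyset)=1$. Let $\Pi_T$ be the projection onto the orthogonal complement of their span. When $V(T)>0$, define coefficients $c_{jt}$ by
$$v_j=\sum_{t\in T}c_{jt}v_t+\Pi_Tv_j.$$

**Lemma 9.** *Draw $T$ with probability proportional to $\gamma^{-|T|}V(T)$. For every vector $u$ and all weights $m_t\ge0$,*
$$
\mathbb P(j\in T)=v_j^\top(A+\gamma I)^{-1}v_j,\qquad
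\mathbb E\|\Pi_Tu\|^2=\gamma\,u^\top(A+\gamma I)^{-1}u,
$$
$$
\mathbb E|T|=\operatorname{df}(A),\qquad 
\mathbb E\sum_{t\in T}\sum_{j}m_tc_{jt}^2\le\operatorname{df}(A)\sum_{t=1}^Nm_t .
$$

*Proof.* The Cauchy–Binet formula gives
$$\det\Big(I+\sum_j\alpha_jv_jv_j^\top\Big)=\sum_TV(T)\prod_{j\in T}\alpha_j.$$
Apply $\alpha_j\partial_{\alpha_j}\log$ at $\alpha\equiv1/\gamma$ to obtain the first identity. Summing over $j$ gives the third.

For the second, append $u$ to the list and differentiate the logarithm in its coefficient at zero. Adding $u$ to $T$ multiplies $V(T)$ by $\|\Pi_Tu\|^2$, which gives the claim.

For the inequality, note that $c_{jt}=0$ when $j\in T\setminus\{t\}$. For any other $j$, put $T'=(T\setminus\{t\})\cup\{j\}$. Since
$$\|\Pi_{T\setminus\{t\}}v_j\|\ge|c_{jt}|\,\|\Pi_{T\setminus\{t\}}v_t\|,$$
we have $c_{jt}^2\,\mathbb P(T)\le\mathbb P(T')$. The map $(T,t,j)\mapsto(T',j,t)$ is injective, and $j\in T'$. The expectation is therefore at most $\sum_{T'}\mathbb P(T')\,|T'|\sum_tm_t$. ∎

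### A.2 Standard bounds

We use the following published results.

**(F1) Norm-based generalization.** Depth-$L$ ReLU networks of any width with $\prod_l\|W_l\|_F\le R$ have Rademacher complexity at most $2R\sqrt{L/n}$ on unit inputs (Golowich et al., 2018, Theorem 1). By contraction and bounded differences, with probability at least $1-\delta$ they all satisfy
$$\mathcal E(f)\le\frac1n\sum_i|f(x_i)-y_i|+4R\sqrt{\frac Ln}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

**(F2) Relative deviations.** For a class of sets of VC dimension $v$, with probability at least $1-\delta$, every set has probability at most twice its empirical frequency plus $O\big((v\log n+\log(1/\delta))/n\big)$ (Boucheron et al., 2005, Section 5.1).

**(F3) Pseudodimension.** ReLU networks with $p$ weights and depth $L$ have pseudodimension $O(pL\log p)$ (Bartlett et al., 2019).

**(F4) Matrix Chernoff bound.** Let $\psi_1,\dots,\psi_n\in\mathbb R^r$ be i.i.d. with second moment $I$ and $\|\psi_i\|^2\le\Lambda$. Then $\frac1n\sum_i\psi_i\psi_i^\top\succeq I/2$ with probability at least $1-re^{-n/(8\Lambda)}$ (Tropp, 2012).

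## B Risk stability analysis

### B.1 Proof of Theorem 1

Components in $\ker H$ play no role, so we work on the range of $H$.

**The mean.** The mean of $e_k$ follows (1) with $H_k$ replaced by $H$. In coordinate $j$, the characteristic polynomial is $t^2-(\mu_j+\beta)t+\beta$ for Polyak and $t^2-(1+\beta)\mu_jt+\beta\mu_j$ for Nesterov. Its roots lie in the open unit disk exactly when $\eta\lambda_j<\chi$. This condition is thus necessary, and we assume it from now on.

**A renewal equation.** Define
$$
\mathcal C(Q)=\frac1n\sum_i(g_ig_i^\top-H)Q(g_ig_i^\top-H)=\frac1n\sum_i(g_i^\top Qg_i)\,g_ig_i^\top-HQH .
$$
Put $U_k=\mathbb E\,u_ku_k^\top$ and $\bar u_k=\mathbb Eu_k$. The noises $(H_k-H)u_k$ are martingale differences with second moment $\mathcal C(U_k)/B$.

Let $G_t$ be the diagonal matrix giving the response of $u_{k+1+t}$, in the noise-free recursion, to a unit impulse added to $e_{k+1}$. Then
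$$
U_k=\bar u_k\bar u_k^\top+\frac{\eta^2}B\sum_{t<k}G_t\,\mathcal C(U_{k-1-t})\,G_t .
$$
Set $\mathcal T(Q)=\sum_{t\ge0}G_tQG_t$ and $\mathcal F=(\eta^2/B)\,\mathcal T\mathcal C$. These maps preserve positive semidefiniteness. Iterating the equation and summing over $k$ gives
$$
\sum_kU_k=\sum_{m\ge0}\mathcal F^m(S_0),\qquad S_0=\sum_k\bar u_k\bar u_k^\top,
\tag{6}
$$
where one side converges exactly when the other does.

The second moment of $(e_k,e_{k-1})$ evolves by a fixed linear map on a finite-dimensional space. Stability is therefore equivalent to geometric decay. This is in turn equivalent to convergence of (6) for all initial pairs, since $e_k=u_k$ for Polyak and $e_{k+1}=(I-\eta H_k)u_k$ for Nesterov.

If $\mathcal F$ has spectral radius below one, (6) converges. Conversely, sum (6) over initial pairs $e_{-1}=e_0$ running through an orthonormal basis. The summed $S_0$ dominates $I$, so convergence gives $\mathcal F^m(I)\to0$. Positivity then gives $\mathcal F^m\to0$. Hence the minimum is stable exactly when the spectral radius of $\mathcal F$ is below one.

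**Computing $\mathcal T$.** The map $\mathcal T$ multiplies entry $(j,m)$ by $\tau_{jm}=\sum_t(G_t)_{jj}(G_t)_{mm}$. This is the stationary value of $\mathbb Eu_ku_k'$ for two scalar recursions with parameters $\mu=\mu_j$ and $\mu'=\mu_m$, driven by the same unit white noise. Write
$$c_0=\mathbb Ee_ke_k',\qquad c_+=\mathbb Ee_ke_{k-1}',\qquad c_-=\mathbb Ee_{k-1}e_k'.$$

For Polyak, put $\alpha=\mu+\beta$ and $\alpha'=\mu'+\beta$. Stationarity gives
$$
c_+=\alpha c_0-\beta c_-,\qquad c_-=\alpha'c_0-\beta c_+,\qquad 
c_0=(\alpha\alpha'+\beta^2)c_0-\beta(\alpha c_++\alpha'c_-)+1 .
$$
Eliminating $c_\pm$ yields $\omega_{jm}c_0=1$, and here $\tau_{jm}=c_0$.

For Nesterov, stationarity gives
$$
c_+=\mu\big((1+\beta)c_0-\beta c_-\big),\qquad c_-=\mu'\big((1+\beta)c_0-\beta c_+\big),\qquad c_0=\mu\mu'\tau_{jm}+1 .
$$
The first two equations imply
$$
\tau_{jm}=\big((1+\beta)^2+\beta^2\big)c_0-\beta(1+\beta)(c_++c_-)=r_{jm}c_0 .
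$$
Here $r_{jm}>0$ because $|\mu|,|\mu'|<1$. The third equation then yields $\omega_{jm}\tau_{jm}=1$.

In both cases $\tau_{jm}$ is continuous and nonzero on the square $(\eta\lambda_j,\eta\lambda_m)\in(0,\chi)^2$, and positive on its diagonal. Thus $\omega_{jm}=1/\tau_{jm}>0$ throughout.

**The variational form.** Give symmetric matrices the inner product $\langle Q,Q'\rangle_\omega=\sum_{j,m}\omega_{jm}Q_{jm}Q'_{jm}$. Then
$$\langle Q',\mathcal F(Q)\rangle_\omega=\frac{\eta^2}B\operatorname{tr}\big(Q'\mathcal C(Q)\big),$$
so $\mathcal F$ is self-adjoint. Since $\mathcal F$ preserves the positive semidefinite cone, the Perron–Frobenius theorem for cones makes its spectral radius an eigenvalue. The spectral radius therefore equals the largest Rayleigh quotient. This is below one exactly when (2) holds. ∎

### B.2 Proof of Corollary 2

With $t=\eta\lambda_j$, the diagonal weights are
$$
\omega_{jj}^{\rm polyak}=(1-\beta)\,t\Big(2-\frac t{1+\beta}\Big),\qquad
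\omega_{jj}^{\rm nesterov}=\frac{t\,(1-\beta+\beta t)\,\big(2+2\beta-(1+2\beta)t\big)}{1+\beta+\beta(1+2\beta)t}.
$$
For $0<t<\chi$, the Nesterov weight satisfies
$$
1-4t\le\frac{\omega_{jj}}{2\eta^2\lambda_j(\lambda_j+\gamma)}\le1 .
\tag{7}
$$
The denominator equals $2t(1-\beta+t)$, so the upper bound is immediate. For the lower bound we may assume $t<1/4$. Since $1-\beta+\beta t\ge(1-\beta+t)(1-t)$, the ratio is at least $(1-t)(1-\frac34t)/(1+\frac32t)\ge1-4t$.

**Necessity.** For Nesterov, take $Q=(H+\gamma I)^{-1}$ in (2). We have $\operatorname{tr}(HQHQ)\le\operatorname{df}(H)$, so (7) gives
$$\frac1n\sum_i\ell_i^2-\operatorname{df}(H)<2B\operatorname{df}(H).$$
This is the right side of (3). Since $\operatorname{df}(H)^2\le\frac1n\sum_i\ell_i^2$, the first two bounds in (4) follow. The third follows from $\|g_i\|^2\le(\lambda_1+\gamma)\ell_i$, together with $\eta\lambda_1<2$ and $\eta\gamma\le1$.

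For Polyak, take $Q=I$ and use $\frac1n\sum_i\|g_i\|^4\ge(\operatorname{tr}H)^2$. This gives the right side of (5).

**Sufficiency.** Each hypothesis implies $\eta\lambda_1<\chi$. Take $Q=\mathcal T(H)=\operatorname{diag}(\lambda_j/\omega_{jj})\succ0$. By (7) for Nesterov and the displayed formula for Polyak, the hypothesis gives
$$c:=\frac{\eta^2}B\max_ig_i^\top Qg_i<1.$$
Hence $(\eta^2/B)\,\mathcal C(Q)\preceq cH$ and $\mathcal F(Q)\preceq cQ$. Positivity bounds the spectral radius of $\mathcal F$ by $c$. ∎

### B.3 Proof of Proposition 3

The rank of $\bar H$ equals $\mathbb E\,g^\top\bar H^+g\le\Lambda$. Apply (F4) to the whitened gradients. With probability at least $1-\delta$ we get $H\succeq\bar H/2$, so $\ell_i\le2\Lambda<B$ for every $\gamma$. Since $\eta\lambda_1\le1/8$, the sufficient condition in (3) holds. ∎

## C Capacity in the high-momentum limit (Proof of Theorem 4)

**Part (a).** We have $\ell_i\le n\le2B-1$, and $\lambda_1$ is bounded over the minima in $\Theta$. Thus (3) applies once $\eta\lambda_1<1/(8B)$.

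**Limits of stable minima.** Suppose $\theta_m\in\Theta$ are stable minima for hyperparameters with $\gamma_m\to0$. Along a subsequence, $\theta_m\to\theta$ and the piece $f_i$ used at $x_i$ is independent of $m$. Then $f_i(x_i;\theta)=y_i$. The Hessians $H^{(m)}$ converge to $H=\frac1n\sum_ig_ig_i^\top$, where $g_i=\nabla_\theta f_i(x_i;\theta)$.

For fixed $\gamma'>0$ and large $m$, (4) gives $\operatorname{tr}\big(H^{(m)}(H^{(m)}+\gamma'I)^{-1}\big)\le b$. Letting $m\to\infty$ and then $\gamma'\to0$ yields
$$
\dim\operatorname{span}(g_1,\dots,g_n)\le b .
\tag{8}
$$

**Part (b).** There are finitely many choices of pieces $(f_1,\dots,f_n)$. By Sard's theorem, almost every label vector is a regular value of all the maps $\theta\mapsto(f_i(x_i;\theta))_{i\le n}$. If the claim failed for such a vector, the limit above would have linearly independent $g_1,\dots,g_n$. This contradicts (8), since $n>b$.

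**Part (c).** Fix a set $J$ of $b+1$ indices and pieces $(f_i)_{i\in J}$. Define
$$
\Phi(x_J,\theta)=\big(f_i(x_i;\theta)-f^*(x_i)\big)_{i\in J}
$$
on the open subset of $\mathcal X^J\times\mathbb R^p$ where $\nabla_xf_i(x_i;\theta)\ne\nabla f^*(x_i)$ for all $i\in J$. Each coordinate of $\Phi$ depends on a different input, so $\partial_x\Phi$ is surjective there. Hence $Z=\Phi^{-1}(0)$ is a smooth manifold.

By Sard's theorem, the observed inputs $x_J$ are almost surely a regular value of the projection $Z\to\mathcal X^J$. This holds simultaneously for the finitely many choices of $J$ and pieces.

Consider any $(x_J,\theta)\in Z$ over such a value. Every tangent vector $\dot x$ admits a $\dot\theta$ with $\partial_x\Phi\,\dot x+\partial_\theta\Phi\,\dot\theta=0$. Thus $\partial_\theta\Phi$ is also surjective. In other words, the vectors $(g_i)_{i\in J}$ are linearly independent.

Suppose the claim fails for some $\epsilon$. Then there are stable minima with $\gamma_m\to0$, each having $b+1$ indices at which the gradient mismatch exceeds $\epsilon$. Pass to a subsequence as above on which this index set is a fixed $J$. The limit lies in $Z$, so $b+1$ of its gradients $g_i$ are independent. This contradicts (8). ∎

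## D Generalization of stable ReLU networks

Let $s_l(x)$ be the gradient of $f$ with respect to the pre-activation $W_lh_{l-1}(x)$, with $s_L=1$. At each training input, backpropagation and homogeneity give
$$
\nabla_{W_l}f=s_lh_{l-1}^\top\quad(l\le L),\qquad y_i=\langle s_l,h_l\rangle\quad(l<L).
\tag{9}
$$

### D.1 Proof of Theorem 5

If $L\ge3$, then (9) and $|y_i|\ge1$ give $\|h_l\|\ge1/\|s_l\|\ge\|h_{l-1}\|/\|g_i\|$ at $x_i$. Therefore, for every $L\ge2$,
$$
\|h_{L-2}(x_i)\|^{-1}\le\|g_i\|^{L-2}.
\tag{10}
$$

Apply Lemma 9 to $v_i=g_i/\sqrt n$, obtaining a random set $T$ of examples. By (4),
$$
\mathbb E\sum_{i\in T}\|g_i\|^2=\frac1n\sum_i\ell_i\|g_i\|^2\le\frac{3b^2}\eta,\qquad \mathbb E\|\Pi_Tg_i\|^2=\gamma\ell_i .
\tag{11}
$$

Let $A_i$ be the set of neurons in the last hidden layer that are active at $x_i$, and let $A_T=\bigcup_{i\in T}A_i$. The block of $g_i$ belonging to the incoming weights of neuron $j$ is $a_j\mathbf 1\{j\in A_i\}\,h_{L-2}(x_i)$.

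If $j\notin A_T$, this block vanishes in every $g_t$ with $t\in T$, so $\Pi_T$ leaves it unchanged. Using (10), we obtain
$$
\|a_{A_i}\|^2\le\|g_i\|^{2(L-1)},\qquad 
\|a_{A_i\setminus A_T}\|^2\le\|\Pi_Tg_i\|^2\,\|g_i\|^{2(L-2)} .
\tag{12}
$$

**Part (a).** By (11) and $\operatorname{df}(H)\le b$, some $T$ satisfies both
$$\sum_{i\in T}\|g_i\|^2\le\frac{6b^2}\eta,\qquad \frac1n\sum_i\|\Pi_Tg_i\|^2\le2\gamma b.$$
Write $f=f_{\rm head}+f_{\rm tail}$, where $f_{\rm head}$ contains the neurons in $A_T$. By (12) and balancedness, the product of the two layer norms of $f_{\rm head}$ is at most $6\rho b^2/\eta$.

Let $w_j$ be the incoming weights of neuron $j$, and let $\hat p_j$ be the fraction of training inputs on which it is active. Then
$$
\sum_{j\notin A_T}a_j^2\hat p_j\le2\gamma b,\qquad 
|f_{\rm tail}(x)|\le\rho\sum_{j\notin A_T}a_j^2\,\mathbf 1\{w_j^\top x>0\}.
$$
Thus $f_{\rm head}$ has mean absolute training error at most $2\rho\gamma b$.

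Balancedness also gives $\hat p_j\ge1/n$. Applying (F2) to halfspaces, we get $\mathbb P(w_j^\top x>0)\lesssim\hat p_j\,d\log(n/\delta)$ for all $j$. Hence
$$\mathbb E|f_{\rm tail}(x)|\lesssim\rho\gamma b\,d\log(n/\delta).$$
Finally, $\mathcal E(f)\le\mathcal E(f_{\rm head})+\mathbb E|f_{\rm tail}|$. Apply (F1) to $f_{\rm head}$ and use $\gamma b\le3/\eta_{\rm sample}$.

**Part (b).** Every neuron of the last hidden layer lies in some $A_i$. So (12) gives, for every $T$,
$$
\|a\|^2\le\sum_{i\in T}\|g_i\|^{2(L-1)}+Y,\qquad Y=\sum_{i=1}^n\|\Pi_Tg_i\|^2\|g_i\|^{2(L-2)} .
\tag{13}
$$
By (4) and (11),
$$
\mathbb EY\le\Big(\frac3\eta\Big)^{L-1}(1-\beta)\sum_i\ell_i^{L-1}\le\Big(\frac{3b^2}\eta\Big)^{L-1}.
$$
For $L=2$, the last step uses $\sum_i\ell_i\le nb$ and $1-\beta\le B/n$. For $L\ge3$, it uses $\sum_i\ell_i^{L-1}\le(nb^2)^{(L-1)/2}$ and $1-\beta\le(B/n)^{(L-1)/2}$.

Raise (13) to the power $1/(L-1)$, which is subadditive and concave, and take expectations. This gives
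$$
\|a\|^{2/(L-1)}\le\mathbb E\sum_{i\in T}\|g_i\|^2+(\mathbb EY)^{1/(L-1)}\le\frac{6b^2}\eta\le\frac{54B^2}\eta .
$$
Balancedness gives $\prod_l\|W_l\|_F\le\rho^{L-1}\|a\|^L$, and (F1) completes the proof. ∎

### D.2 Proof of Theorem 6

**Each layer has small effective dimension.** Fix a hidden layer $l$. Since $\|h_{l'}\|\le M^{l'}$ for every $l'$, (9) gives $\|s_{l+1}(x_i)\|\ge M^{-(l+1)}$. For $l=L-1$ this holds because $s_L=1$. For each neuron $j$ of layer $l$, define
$$
v_j=n^{-1/2}\big(\|s_{l+1}(x_i)\|\,h_{l,j}(x_i)\big)_{i\le n}\in\mathbb R^n,\qquad A=\sum_jv_jv_j^\top .
$$
Let $C$ be the Gram matrix of the unit vectors $s_{l+1}(x_i)/\|s_{l+1}(x_i)\|$. By (9), the matrix $K=\frac1n(\langle g_i,g_{i'}\rangle)_{i,i'}$ dominates the entrywise product $C\circ A$.

Let $(\phi_m)$ and $(\psi_j)$ be orthonormal eigenbases of $A$ and $C\circ A$. The numbers $\psi_j^\top(C\circ\phi_m\phi_m^\top)\psi_j$ are nonnegative by the Schur product theorem. They form a doubly stochastic matrix because $C$ has unit diagonal. This matrix maps the eigenvalues of $A$ to those of $C\circ A$. Since $t\mapsto t/(t+\gamma)$ is concave and increasing,
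$$
\operatorname{df}(A)\le\operatorname{df}(C\circ A)\le\operatorname{df}(K)=\operatorname{df}(H)\le b .
$$

**Selecting neurons.** Apply Lemma 9 to $(v_j)$ with $m_t=\|w_t\|^2$, where $w_t$ is row $t$ of $W_l$. The three quantities
$$
|T|,\qquad \gamma^{-1}\sum_j\|\Pi_Tv_j\|^2,\qquad M^{-2}\sum_{t\in T}\sum_j\|w_t\|^2c_{jt}^2
$$
each have expectation at most $b$. Choose $T=T_l$ for which their sum is at most $3b$, and let $P_l=(c_{jt})$. Then $|T_l|\le3b\le9B$. The bound on the second quantity gives, at each training input,
$$
\|h_l-P_l\,(h_l)_{T_l}\|\le M^{l+1}\sqrt{3bn\gamma}.
$$

**Propagating the error.** Let $(W_l)_{T_l}$ consist of the selected rows. Define
$$\hat h_0=x,\qquad \hat h_l=P_l\max\big((W_l)_{T_l}\hat h_{l-1},0\big),\qquad \tilde f=a^\top\hat h_{L-1}.$$
Absorbing each $P_l$ into the next layer shows that $\tilde f$ is a ReLU network on the selected neurons.

Let $\Delta_l=\|\hat h_l-h_l\|$ at a training input. The activation of a selected neuron $t$ changes by at most $\|w_t\|\Delta_{l-1}$. Cauchy–Schwarz and the bounds on the first and third quantities give
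$$
\Delta_l\le3bM\,\Delta_{l-1}+M^{l+1}\sqrt{3bn\gamma},\qquad\Delta_0=0 .
$$
Since $3b\ge9$, it follows that
$$
|\tilde f(x_i)-y_i|\le M\Delta_{L-1}\le M^{L+1}\sqrt{3bn\gamma}\,\sum_{m=0}^{L-2}(3b)^m\le(3b)^{L-1}M^{L+1}\sqrt{n\gamma}\le\epsilon .
$$

**Test error.** After padding with zeros, all pruned networks belong to one architecture with $O(B(d+LB))$ weights. The set $\{(x,y):|\tilde f(x)-y|>\epsilon\}$ is the union of a shifted subgraph and a shifted epigraph. By (F3), these sets have VC dimension $O(LB(d+LB)\log(LBd))$. The sets under consideration contain no training example, so (F2) gives the stated bound. ∎

## E Memorization under SGD and Polyak

### E.1 Proof of Theorem 7

At $x_i$, neuron $i$ of each hidden layer of the lookup network has pre-activation $1$, and all other pre-activations are negative. The network is therefore a minimum. Its rows have norm at most $\sqrt{10}$, so it is $4$-balanced.

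By (9), its gradients $g_i$ are orthogonal with $\|g_i\|^2=L$. Its Hessian is $L/n$ times the identity on their span. In the basis $g_i/\sqrt L$, the bracket in (2) equals
$$\frac{L^2}n\sum_iQ_{ii}^2-\frac{L^2}{n^2}\|Q\|_F^2\le\frac{L^2}n\Big(1-\frac1n\Big)\|Q\|_F^2 .$$
Theorem 1 then shows that the lookup network is Polyak-stable whenever
$$
L\Big[\eta_{\rm sample}\Big(1-\frac1n\Big)+\frac{\eta}{(1+\beta)n}\Big]<2 .
\tag{14}
$$

Now consider any minimum of depth $L$. At each training input, (9) gives
$$\prod_{l=1}^L\|\nabla_{W_l}f\|_F=\prod_{l=1}^{L-1}\|s_l\|\,\|h_l\|\ge1.$$
By the arithmetic–geometric mean inequality, $\|g_i\|^2\ge L$, so $\operatorname{tr}H\ge L$. Also $1/n\le\kappa\le\lambda_1/\operatorname{tr}H$. If this minimum is stable, it satisfies the right side of (5). We compare that inequality with (14).

If $\beta=0$, the bracket in (5) is $\eta[(1-\kappa)/B+\kappa]$, which is nondecreasing in $\kappa$. So (14) follows.

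For general $\beta$, we have $\kappa\operatorname{tr}H\ge L/n$ and
$$(1-\kappa)\operatorname{tr}H\ge\operatorname{tr}H-\lambda_1\ge(1-\lambda_1/\operatorname{tr}H)\,L.$$
If $\operatorname{tr}H-\lambda_1\ge L$, termwise comparison gives (14) at the same learning rate. In every case, it gives (14) after multiplying $\eta$ by any positive factor at most $1-\lambda_1/\operatorname{tr}H$. ∎

### E.2 Proof of Corollary 8

**The teacher.** Put $\tau=(4d+2)^{1/4}$. Neuron $c$ has weights
$$w_c=\frac{\sqrt2}{\tau}\big(\sqrt d\,c_1,\sqrt d\,c_2,0,\dots,0,-1\big),\qquad a_c=\tau c_1c_2.$$
It is active exactly when $(\xi_1,\xi_2)=c$, and no pre-activation vanishes. Hence
$$\|g(x)\|^2=\tau^2+\tau^{-2}\in[2\sqrt d,\,5\sqrt d].$$
Splitting a neuron into $m$ copies, with both layers scaled by $m^{-1/2}$, preserves all inner products $\langle g_i,g_j\rangle$. The teacher can thus be given any larger width without changing its stability.

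**Part (a).** The vector $g(x)$ is a linear function of
$$\psi(x)=\big(\mathbf 1\{(\xi_1,\xi_2)=c\}\,(1,\xi_3,\dots,\xi_d)\big)_{c\in\{\pm1\}^2}.$$
This vector has second moment $I/4$ and squared norm $d-1$. Therefore
$$g(x)^\top\bar H^+g(x)=\sup_{u:\,u^\top\bar Hu=1}\langle u,g(x)\rangle^2\le4(d-1).$$
Proposition 3 with $\delta=1/d$ shows that the teacher is stable. Theorem 5(a) gives the error bound, since $B^2/\eta\lesssim d^{5/2}$ and $1/\eta_{\rm sample}\lesssim(1-\beta)d^{3/2}$.

**Part (b).** For independent inputs, Hoeffding's inequality gives $\mathbb P(\langle z,z'\rangle\ge1/2)\le e^{-d/8}$, and the same bound holds conditionally on $z'$. Since $n\le e^{d/20}$, the lookup network is defined with probability $1-o(1)$. Its test error is at least $1-ne^{-d/8}=1-o(1)$.

The teacher's Hessian is block diagonal over its four neurons. With probability $1-o(1)$, each neuron is active on at most half of the sample, so $\lambda_1\le\frac12\operatorname{tr}H$. For $d\ge4$ this gives $\operatorname{tr}H-\lambda_1\ge\sqrt d\ge2$. Theorem 7(a) now applies to every $(\eta,\beta,B)$ at which the teacher is stable. ∎
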